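# How much of the efficiency gain from effect modifiers is free? Sharp squared-error bounds for transported survival curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing which covariates modify a treatment effect can make transported survival effects much more precise, but a wrong list of modifiers causes bias. We determine how much of this gain an estimator can keep if its asymptotic summed squared error may never exceed the nonparametric efficiency bound by more than a tolerance $\varepsilon\ge0$. The answer is the value of a Gaussian decision problem whose covariance $\Sigma$ is the difference between the nonparametric and structured bounds. No estimator gains more, uniformly over local alternatives in the structured model. Under positivity, a support condition and uniform $o(n^{-1/4})$ nuisance rates, one estimator attains this value without being told the modifiers. Our main theorem evaluates the value up to universal constants, for every dimension, covariance and tolerance. We also find the sharp exponent at which the forfeited fraction vanishes as the effective rank of $\Sigma$ grows. At zero tolerance, nothing can be gained for one or two time points. For a whole curve, in a rare-event example with a fine time grid, an explicit rule keeps more than a third of the gain.

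## 1 Introduction

Extending the findings of a trial to a target population usually requires reweighting on baseline covariates (Dahabreh et al., 2019). The weights can be very variable, and some of that variability comes from covariates that do not modify the effect. Rudolph et al. (2025) used known effect modifiers to remove it. Martin, Díaz and Santacatterina (2026) developed this approach for censored survival outcomes in discrete time. They closed by asking for a procedure that learns the modifiers, reaches the structured efficiency bound when it learns them correctly, and otherwise reverts to the nonparametric bound.

The difficulty is in the last requirement. Outcome-adaptive estimators are irregular (Benkeser et al., 2020; Rudolph et al., 2025). Estimation after consistent selection has unbounded scaled risk, because weak modifiers are missed (Leeb and Pötscher, 2008). We therefore require the fallback to hold uniformly, up to a tolerance, and ask how much of the gain survives.

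This formulation is due to Hodges and Lehmann (1952) and, for nested models, Bickel (1984). Bickel (1983) studied the scalar Gaussian problem, including small and large tolerances. Berger (1982) treated the spherical problem, and Armstrong et al. (2025) compute adaptive estimators of a scalar parameter. Stein (1956) showed that a gain at zero tolerance first becomes possible in dimension three. Shrinkage toward restricted or possibly biased estimators has been developed by Hansen (2016), Cheng et al. (2019) and Rosenman et al. (2023). Their guarantees require a covariance trace larger than two or four times the top eigenvalue, as in Bock (1975).

Survival curves can violate this condition, because their errors are strongly correlated over time. Minimax shrinkage rules exist for any covariance of rank at least three (Berger, 1976). Tan (2015) gives rules whose risk at the shrinkage target is at most the sum of the few largest eigenvalues. Such a bound says little when those eigenvalues carry most of the variance. To our knowledge, the order of the best possible gain for a general covariance has not been determined.

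In this paper we make two contributions. First, we solve the Gaussian problem up to universal constants for every covariance and tolerance, and we find the sharp exponent of the forfeited gain (Theorems 2–4). Second, we show that its value is exactly the best gain in the survival transport model, and that it is attainable when the modifiers are unknown (Theorems 1 and 5). The results concern estimation risk. We do not construct confidence bands.

## 2 Notation, causal assumptions and estimands

We use the setting of Martin et al. (2026). Let $W\in\mathbb R^d$ be the covariates, $\Gamma$ the indicator of trial membership and $A$ a binary treatment. Let $T\in\{1,\dots,K,\infty\}$ be the event time and $C\in\{0,\dots,K\}$ the censoring time. We observe $n$ independent copies of $(W,\Gamma,A,\Gamma\min(T,C),\Gamma 1\{T\le C\})\sim P$.

Given $(A,W)$ in the trial, $h(m)$ and $h_C(m)$ are the event and censoring hazards. Put $S(t)=\prod_{m\le t}\{1-h(m)\}$ and $G(t)=\prod_{m<t}\{1-h_C(m)\}$. The indicators of being at risk and of an observed event at time $m$ are $I_m$ and $L_m$. The treatment probability in the trial is $\pi_A(A\mid W)$, and $\pi_\Gamma(W)=P(\Gamma=1\mid W)$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

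### 2.1 Transport and generalization

**Assumption 1 (Identification).** Observed and potential event times agree under the treatment received. In the trial, treatment is unconfounded given $W$, and $T$ and $C$ are independent given $(A,W)$. The law of each potential event time given $W$ is the same in both populations.

**Assumption 2 (Positivity).** For some $c>0$, the functions $\pi_\Gamma,\pi_A,h$ take values in $[c,1-c]$, and $h_C(m)\le1-c$ for $m<K$.

Let $\mathcal M$ be the set of laws satisfying Assumption 2. Let $f(W)\in\mathbb R^K$ have entries $S(t\mid1,W)-S(t\mid0,W)$. For a known bounded $q\times K$ matrix function $H$, the estimand is
$$\theta(P)=E\{\varrho\,H(W)f(W)\}.$$
Here $\varrho=(1-\Gamma)/P(\Gamma=0)$ for transport and $\varrho=1$ for generalization. Under Assumption 1, $H=I$ gives the causal survival difference curve. Other choices give single times, weighted curves, or subgroup curves weighted by prevalence. The loss is $|\hat\theta-\theta|^2$.

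Define $\alpha(W)=E(\varrho\mid W)/\pi_\Gamma(W)$ and
$$U(t)=f(t,W)+\frac{2A-1}{\pi_A(A\mid W)}\sum_{m\le t}\frac{S(t)I_m\{h(m)-L_m\}}{S(m)G(m)}.$$
The efficient influence function in $\mathcal M$ is
$$\varphi=\Gamma\alpha H(U-f)+\varrho(Hf-\theta),$$
as in Theorem 3 of Martin et al. (2026). The nonparametric bound is $\Omega=\operatorname{Var}\varphi$.

### 2.2 Effect modifiers that may be wrong

A *structure* is a pair $\sigma=(V,Z)$ of covariate subsets with $Z\subseteq V$. The structured model $\mathcal M_\sigma\subseteq\mathcal M$ requires that $f$ depend only on $V$ and that $\Gamma\perp V\mid Z$.

Fix $P\in\mathcal M_\sigma$. Let $\mathcal T_\sigma$ be the tangent space of $\mathcal M_\sigma$, generated by paths whose density ratios are differentiable in supremum norm. Let $\Pi$ be the projection onto it. The structured bound is $\Omega_\sigma=\operatorname{Var}\Pi\varphi$, and we put
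$$\Sigma=\Omega-\Omega_\sigma=\operatorname{Var}(\varphi-\Pi\varphi).$$
An analyst who is certain of $\sigma$ can thus gain $\operatorname{tr}\Sigma$.

For a mean-zero $s\in L_2(P)$, let $P_{n,s}$ be the point with parameter $n^{-1/2}$ on a path through $P$ that is differentiable in quadratic mean with score $s$. The local asymptotic risk of an estimator sequence is
$$R_P(s)=\sup_{M}\limsup_{n}E_{P_{n,s}}\min\big\{|\sqrt n(\hat\theta_n-\theta(P))-P(\varphi s)|^2,\,M\big\}.$$
The term $P(\varphi s)$ is the local change in the estimand. The risk does not depend on the choice of path.

**Definition 1 (Safety and gain).** An estimator is *$\varepsilon$-safe* at $P$ if $R_P(s)\le\operatorname{tr}\Omega+\varepsilon$ for every $s$. Its *gain* at $(P,\sigma)$ is $\operatorname{tr}\Omega-\sup_{s\in\mathcal T_\sigma}R_P(s)$.

The supremum over $\mathcal T_\sigma$ ensures that the gain comes from the structure, and not from a lucky guess of $\theta(P)$.

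## 3 Bounds and proposed estimator

### 3.1 The bound for safe estimators

Let $X\sim N(\mu,\Sigma)$, with $\mu$ in the range of $\Sigma$. The rule $X+g(X)$ improves on $X$ by
$$\Delta_g(\mu)=\operatorname{tr}\Sigma-E_\mu|X+g(X)-\mu|^2 .$$
Define
$$\mathcal G(\Sigma,\varepsilon)=\sup\{\Delta_g(0):\ \Delta_g(\mu)\ge-\varepsilon\text{ for all }\mu\}.$$

**Theorem 1 (Largest possible gain).** Let $P\in\mathcal M_\sigma$. Every estimator that is $\varepsilon$-safe at $P$ has gain at most $\mathcal G(\Sigma,\varepsilon)$ at $(P,\sigma)$.

The estimator may be designed with knowledge of both $\sigma$ and $P$. The proof, in Appendix A, is a limit experiment argument in the spirit of Bickel (1984).

### 3.2 The size of the gain

Suppose $\Sigma\ne0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Put
$$\Lambda_k=\varepsilon+\sum_{j\ge k}\lambda_j,\qquad a=\sqrt{\Lambda_1/\Lambda_2},\qquad \ell=1+\log(\Lambda_2/\Lambda_3).$$

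**Theorem 2 (Order of the attainable fraction).** If $\Lambda_3=0$, then $\mathcal G(\Sigma,\varepsilon)=0$. Otherwise
$$\frac{\mathcal G(\Sigma,\varepsilon)}{\operatorname{tr}\Sigma}\ \asymp\ \frac{\sqrt{\log(ea\ell)\,\log(e\ell)}}{a\ell}.\tag{1}$$
The constants do not depend on the dimension, on $\Sigma$ or on $\varepsilon$.

The first statement is Stein's admissibility theorem. By the second, the eigenvalues after the second matter only through their sum, which acts like additional tolerance. They can therefore produce gains far larger than themselves. As $\delta\to0$, formula (1) gives:

| Eigenvalues | Tolerance | Order of the attainable fraction |
|---|---|---|
| $1$ | $\delta$ | $\sqrt{\delta\log(1/\delta)}$ |
| $1,\delta,\delta$ | $0$ | $\sqrt{\delta\log(1/\delta)}$ |
| $1,1,\delta$ | $0$ | $\log\log(1/\delta)/\log(1/\delta)$ |

The next result describes fractions close to one. Let $r=\Lambda_1/\lambda_1$, which is the effective rank of $\Sigma$ when $\varepsilon=0$. Let
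$$\mathcal E=\sup_{0\le s<1/(2\lambda_1)}\Big\{s(2\operatorname{tr}\Sigma+\varepsilon)+\tfrac12\log\det(I-2s\Sigma)\Big\}.$$

**Theorem 3 (Exponent of the forfeited fraction).** For all $\Sigma\neq0$ and $\varepsilon\ge0$, we have $(1-\log2)r/2\le\mathcal E\le r/2$ and
$$\Big|\log\Big\{1-\frac{\mathcal G(\Sigma,\varepsilon)}{\operatorname{tr}\Sigma}\Big\}+\mathcal E\Big|\lesssim r^{2/3}.$$
In particular, along any sequence of problems, the attainable fraction tends to one if and only if $r\to\infty$.

Finally, a rule that requires only one-dimensional integration accounts for the factor $1/(a\ell)$ in (1).

**Theorem 4 (An explicit rule).** Suppose $\Lambda_3>0$. Let $w(\cdot\mid x)$ be the probability density on $(0,\infty)$ proportional to
$$e^{-\varepsilon t/2}\det(I+2t\Sigma)^{-1/2}\exp\{-\tfrac14x^\top\Sigma^+(I+2t\Sigma)^{-1}x\},$$
and let $g(x)=-\int_0^\infty(I+2t\Sigma)^{-1}x\,w(t\mid x)\,dt$. Then $\Delta_g\ge-\varepsilon$ everywhere, and
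$$\Delta_g(0)+\varepsilon\ \ge\ \mathcal C(\Sigma,\varepsilon):=\frac{2}{\int_0^\infty e^{-\varepsilon t/2}\det(I+t\Sigma)^{-1/2}dt}\ \asymp\ \frac{\Lambda_1}{a\ell}.$$
Conversely, suppose Stein's identity applies to a rule $g$, and its unbiased risk estimate is everywhere at most $\operatorname{tr}\Sigma+\varepsilon$. Then $\Delta_g(0)+\varepsilon\lesssim\mathcal C(\Sigma,\varepsilon)$.

For $\Sigma=I_q$ and $\varepsilon=0$, we get $\mathcal C=q-2$, the James–Stein gain. At $\varepsilon=0$ in general, $\mathcal C$ is a rescaled capacity of an ellipsoid, in line with the link between admissibility and recurrence found by Brown (1971). By the converse, rules certified through Stein's unbiased risk estimate can miss the optimum by an unbounded factor. The proofs of Theorems 2–4 are in Appendix B.

### 3.3 Estimation algorithm and asymptotic properties

We express each structure through overidentifying restrictions (Chen and Santos, 2018). Let $b$ range over the functions $\cos(u^\top W)$ and $\sin(u^\top W)$ with $u\in\mathbb Q^d$. Consider
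$$\Gamma\{b-E(b\mid V,\Gamma=1)\}\{U-E(f\mid V,\Gamma=1)\},\qquad\{\Gamma-E(\Gamma\mid Z)\}\{b-E(b\mid Z)\},\tag{2}$$
where the second family uses only those $b$ that depend on $V$ alone. List the scalar components as $\xi_1,\xi_2,\dots$. Their means all vanish exactly when $P\in\mathcal M_\sigma$.

**Assumption 3 (Estimation).** The class $\mathcal P$ satisfies Assumption 2 with a common $c$. Under each $P\in\mathcal P$, the law of $W$ has the same null sets as some product measure. There are estimators of $h,h_C,\pi_A,\pi_\Gamma$ and of each conditional expectation in (2) that obey the same bounds as their targets. Each has $L_2$ error $o_P(n^{-1/4})$, uniformly over $\mathcal P$.

The support condition ensures that $P$ has a smallest valid $V$ and, for that $V$, a smallest valid $Z$. Call this structure $\sigma(P)$, and let $\Sigma(P)$ be the corresponding matrix.

Fix an integer $J$. Let $\hat\theta^{\,0}$ be the cross-fitted one-step estimator based on $\varphi$. Let $\hat d_\sigma$ be the cross-fitted average of $(\xi_1,\dots,\xi_J)$.

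1. Set aside a pilot sample of size $n_1=\lceil\sqrt n\rceil$, and put $n_2=n-n_1$.
2. On the pilot sample, keep the structures with $|\hat d_\sigma|\le n_1^{-1/4}$. Choose $\hat\sigma$ among them by minimizing $|V|$ and then $|Z|$. If none is kept, take $V=Z=W$.
3. On the pilot sample, estimate the covariance of $(\varphi,\xi_1,\dots,\xi_J)$ for $\hat\sigma$. Use it to choose a nearly optimal Gaussian correction $\zeta:\mathbb R^J\to\mathbb R^q$ from the finite list constructed in Appendix C.
4. On the remaining observations, compute $\hat\theta=\hat\theta^{\,0}+n_2^{-1/2}\zeta(n_2^{1/2}\hat d_{\hat\sigma})$.

**Theorem 5 (Attainment with unknown modifiers).** Let Assumption 3 hold, and fix $\varepsilon\ge0$. If $J=J_n\to\infty$ slowly enough, then for every $M$,
$$\limsup_n\ \sup_{P\in\mathcal P}\Big[E_P\min\{n|\hat\theta-\theta(P)|^2,M\}-\operatorname{tr}\Omega(P)\Big]\le\varepsilon.$$
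At every $P\in\mathcal P$, the estimator is $\varepsilon$-safe, and its gain at $(P,\sigma(P))$ equals $\mathcal G(\Sigma(P),\varepsilon)$.

If the list is built from the rule of Theorem 4 instead, the same safety statements hold, and the gain is at least $\mathcal C(\Sigma(P),\varepsilon)-\varepsilon$. Here $\mathcal C=0$ when its integral diverges.

Thus, once safety is required, having to learn the modifiers costs nothing further to first order.

## 4 Illustrative examples

Suppose that $Z=V$, and that $H$ and $\Xi=\operatorname{Var}(U\mid W,\Gamma=1)$ depend only on $V$. Put $\bar\alpha=E(\alpha\mid V,\Gamma=1)$. Lemma 4 in Appendix C gives $\varphi-\Pi\varphi=\Gamma(\alpha-\bar\alpha)H(U-f)$, so
$$\Sigma=E\{\Gamma(\alpha-\bar\alpha)^2H\Xi H^\top\}.$$

**One curve.** Take $H=I$, equal randomization, no censoring before $K$, and a nonconstant $\alpha$. Suppose the cumulative incidence in each arm is linear in time and does not depend on $W$. As the incidence tends to zero, $\Sigma$ becomes proportional to the matrix $\min(s,t)$.

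As $K\to\infty$, its rescaled eigenvalues converge in $\ell_1$ to those of Brownian motion, $\{\pi(j-\frac12)\}^{-2}$. These have sum $1/2$ and satisfy $\prod_j(1+t\lambda_j)=\cosh\sqrt t$. By dominated convergence and $\cosh x\ge e^x/2$,
$$\frac{\mathcal C(\Sigma,0)}{\operatorname{tr}\Sigma}\ \longrightarrow\ \frac4{\int_0^\infty(\cosh\sqrt t)^{-1/2}dt}\ \ge\ \frac1{2\sqrt2}>0.35 .$$
The effective rank tends to $\pi^2/8<2$, so the usual condition for James–Stein dominance fails. The eigenvalues after the second carry less than 10% of the trace. Even so, more than 35% of the gain is free. By Theorem 3, the free fraction also stays bounded away from one.

**Many subgroup curves.** Let $V$ have $m$ levels, and let $H$ stack the $m$ subgroup curves. Then $\Sigma$ is block diagonal. If the blocks are equal and nonzero, then $r\ge m$. At zero tolerance, the forfeited fraction is at most $\exp\{-(1-\log2)m/2+O(m^{2/3})\}$.

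## 5 Discussion

When $\Sigma\ne0$, the structured bound cannot be reached together with a uniform fallback at any finite tolerance. How close one can come is governed by the spectrum of $\Sigma$, which can be estimated. The choice of what to report therefore matters. A single landmark time gives no free gain, a curve can give a substantial part, and many subgroup curves can give nearly all of it.

There are limitations. Safety concerns the summed error, so an individual time point may be estimated less well. The risks are asymptotic and truncated, with $K$, $q$ and $d$ fixed. The constants in (1) are not optimized. The exactly optimal estimator is defined through a Gaussian optimization and a slowly growing $J_n$, and is not available in closed form.

## References

Armstrong, T., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.

Benkeser, D., Cai, W. and van der Laan, M. (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statist. Sci.* 35.

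Berger, J. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* 4.

Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77.

Bickel, P. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Bickel, P. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Bock, M. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Brown, L. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

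Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. *Quant. Econ.* 10.

Dahabreh, I., Robertson, S., Tchetgen Tchetgen, E., Stuart, E. and Hernán, M. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. *Biometrics* 75.

Hansen, B. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190.

Hodges, J. and Lehmann, E. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.

Kobayashi, K. and Komaki, F. (2008). Bayesian shrinkage prediction for the regression problem. *J. Multivariate Anal.* 99.

Leeb, H. and Pötscher, B. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Mallows, C. (1978). Problem 78-4: minimizing an integral. *SIAM Rev.* 20.

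Martin, A., Díaz, I. and Santacatterina, M. (2026). Efficient transport and generalization of survival treatment effects. arXiv:2609.18764.

Rosenman, E., Basse, G., Owen, A. and Baiocchi, M. (2023). Combining observational and experimental datasets using shrinkage estimators. *Biometrics* 79.

Rudolph, K., Williams, N., Stuart, E. and Díaz, I. (2025). Improving efficiency in transporting average treatment effects. *Biometrika*; arXiv:2304.00117.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proof of Theorem 1

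Restrict $s$ to the span of the components of $\Pi\varphi$ and $\varphi-\Pi\varphi$. The limit experiment consists of independent $Y\sim N(\nu,\Omega_\sigma)$ and $X\sim N(\mu,\Sigma)$. The means vary over the ranges of the two covariances, and the estimand is $\nu+\mu$. Parameters with $\mu=0$ correspond to scores in $\mathcal T_\sigma$.

Since $R_P(0)<\infty$, the scaled estimator is tight. Along a subsequence it converges jointly with the scores. By Le Cam's third lemma it then converges under every $s$ in the span. The representation theorem (van der Vaart, 1998, Theorem 7.10) says that these limits are the laws of one randomized statistic $\delta(Y,X)$. Its risk is at most $R_P(s)$.

Give $\nu$ the prior $N(0,k\Omega_\sigma)$. The residual $\nu-E(\nu\mid Y)$ is independent of the data. Hence, for each $\mu$,
$$E|\delta-\nu-\mu|^2=\frac{k}{k+1}\operatorname{tr}\Omega_\sigma+E|\delta-E(\nu\mid Y)-\mu|^2 .$$
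Average $\delta-E(\nu\mid Y)$ over $Y$ and the randomization to obtain a rule $\delta_k(X)$. Put $\eta_k=\operatorname{tr}\Omega_\sigma/(k+1)$. By Jensen's inequality, the risk of $\delta_k$ is at most $\operatorname{tr}\Sigma+\varepsilon+\eta_k$ everywhere. At zero it is at most $\operatorname{tr}\Sigma-\text{gain}+\eta_k$.

The sequence $\delta_k$ is bounded in $L_2(N(0,\Sigma))$. The risk at each $\mu$ is convex and, by Fatou's lemma, lower semicontinuous on this space. It is therefore weakly lower semicontinuous. A weak limit point of $\delta_k$ satisfies both bounds with $\eta_k$ removed. ∎

## Appendix B: The Gaussian problem

### B.1 Preliminaries

Diagonalize and standardize, so that $X\sim N(\mu,I)$ and coordinate $j$ has loss weight $\lambda_j$. Coordinates of weight zero do not affect $\mathcal G$: one can set their means to zero and average them out. Then
$$\Delta_g(\mu)=-E_\mu\sum_j\lambda_j\{2(X_j-\mu_j)g_j+g_j^2\}=-E_\mu\sum_j\lambda_j(2\partial_jg_j+g_j^2),\tag{3}$$
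where the second form holds when Stein's identity applies. The map $g\mapsto\Delta_g(\mu)$ is concave.

Write $\tau=\sum_j\lambda_j$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_a(x)=\phi(x/a)/a$. A tilde denotes convolution with the standard normal law. Let $\mathcal R$ be the right side of (1), and note that $\mathcal R\le\log(ea\ell)/(a\ell)\le1$.

**Lemma 1.** The value $\mathcal G$ is homogeneous of degree one in $(\lambda,\varepsilon)$ and nondecreasing in every argument. Moreover, $\min(\varepsilon,\tau)/3\le\mathcal G\le\tau$.

*Proof.* If $\lambda_j$ increases to $\lambda_j'$, replace $g_j$ by $\lambda_jg_j/\lambda_j'$. This preserves the linear term in (3) and reduces the quadratic term.

For the lower bound, take $g_j=-\max\{-1,\min(x_j,1)\}$. Coordinate $j$ contributes $\lambda_jE\{2\cdot1(|X_j|\le1)-\min(X_j^2,1)\}$. This is at least $-\lambda_j$ everywhere and at least $\lambda_j/3$ at zero. Multiply $g$ by $\min(1,\varepsilon/\tau)$ and use concavity. The other claims are immediate. ∎

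The next lemma uses the superharmonic method of Stein (1981). Related Gaussian mixtures appear in Berger (1976) and Kobayashi and Komaki (2008).

**Lemma 2.** Suppose $\Lambda_3>0$ and $v_j>0$. Let $p_t$ be the density of $N(0,\operatorname{diag}(v_j+4t\lambda_j))$. Put $\psi=\int_0^\infty e^{-\varepsilon t/2}p_t\,dt$ and $g=2\nabla\log\psi$. Then
$$\Delta_g(\mu)+\varepsilon=2E_\mu(p_0/\psi).$$
If $v_j=2$, the $j$th factor of $p_t/p_0$ has mean $(1+t\lambda_j)^{-1/2}$ at $\mu=0$.

*Proof.* The integral converges because $\Lambda_3>0$. The function $g$ and its derivatives grow at most polynomially.

Let $\mathcal L=\sum_j\lambda_j\partial_j^2$. Since $\partial_tp_t=2\mathcal Lp_t$, integration by parts gives $2\mathcal L\psi=-p_0+\varepsilon\psi/2$. Therefore
$$-\sum_j\lambda_j(2\partial_jg_j+g_j^2)=-4\mathcal L\psi/\psi=2p_0/\psi-\varepsilon.$$
The mean in the last claim is the Gaussian integral $(1+2t\lambda_j)^{-1/2}\{\frac12+\frac1{2+4t\lambda_j}\}^{-1/2}$. ∎

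We also need two product bounds:
$$e^{\varepsilon t}\prod_{j\ge2}(1+t\lambda_j)\ge(1+t\Lambda_2/4)(1+t\Lambda_3/4),\tag{4}$$
$$e^{\varepsilon t}\prod_{j\ge1}(1+t\lambda_j)\ge(1+t\Lambda_1/8)^3\quad\text{if }\lambda_1<\Lambda_1/8.\tag{5}$$
To prove them, split $\varepsilon$ into small pieces and treat the pieces as further eigenvalues. The product over any group is at least one plus $t$ times its sum. For (4), let $\lambda_2$ form one group if $\lambda_2\ge\Lambda_2/4$. Otherwise collect terms until their sum lies in $[\Lambda_2/4,\Lambda_2/2]$. The remaining terms form the second group. For (5), collect two groups with sums in $[\Lambda_1/8,\Lambda_1/4]$, and let the rest form the third.

Lemma 2 with all $v_j=2$ gives the rule of Theorem 4. Jensen's inequality then yields
$$\Delta_g\ge-\varepsilon,\qquad\Delta_g(0)+\varepsilon\ge2/E_0(\psi/p_0)=\mathcal C.\tag{6}$$

### B.2 Proof of Theorem 2

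For $\Lambda_3>0$ we prove
$$\mathcal G+\varepsilon\asymp\Lambda_1\mathcal R.\tag{7}$$
This implies the theorem, by Lemma 1:

- If $\varepsilon\le\tau$, then $\Lambda_1\asymp\tau$ and $\mathcal G+\varepsilon\asymp\mathcal G$.
- If $\varepsilon>\tau$, then $a,\ell\le2$ and $\mathcal G\asymp\tau$.
- If $\Lambda_3=0$, apply (1) with a tolerance decreasing to zero. Then $a\ell\to\infty$.

#### Lower bound

If $\lambda_1<\Lambda_1/8$, then (5) and (6) give $\mathcal G+\varepsilon\ge\Lambda_1/8$, which suffices. Assume from now on that $\lambda_1\ge\Lambda_1/8$, and put $\kappa=\Lambda_1/(32a\ell)$. We first spread an improvement along a strip of length $a$, and then concentrate it at the origin.

*Step 1: the strip.* Apply Lemma 2 with $v_1=2a^2$ and $v_j=2$ for $j\ge2$. Call the rule $g^0$. Let $r_{j,t}$ be the $j$th factor of $p_t/p_0$. Since $2\lambda_1/a^2\ge\Lambda_2/4$,
$$\frac\psi{p_0}\le e^{x_1^2/(4a^2)+x_2^2/4}\,Q,\qquad Q=\int_0^\infty\frac{e^{-\varepsilon t/2}\prod_{j\ge3}r_{j,t}(x_j)}{\sqrt{(1+t\Lambda_2/4)(1+t\lambda_2)}}\,dt .$$
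Use (4) and split the integral at $t=4/\Lambda_3$:
$$E_0Q\le\int_0^\infty\frac{dt}{(1+t\Lambda_2/4)\sqrt{1+t\Lambda_3/4}}\le\frac4{\Lambda_2}\Big\{\log\Big(1+\frac{\Lambda_2}{\Lambda_3}\Big)+2\Big\}\le\frac{12\ell}{\Lambda_2}.$$
Let $\chi=1\{Q\le24\ell/\Lambda_2\}$. It does not depend on $(x_1,x_2)$, and $E_0\chi\ge1/2$ by Markov's inequality. Using $a\Lambda_2=\Lambda_1/a$, we obtain
$$\Delta_{g^0}(\mu)+\varepsilon\ge16\kappa\,E_\mu\{\chi\,\phi_a(X_1)\phi(X_2)\}.\tag{8}$$

*Step 2: an oscillating kernel with a positive mean.* For an integer $N\ge1$, let $z_N=\sum_{|j|<N}(1-|j|/N)e^{-j^2}\in[1,2]$, and define
$$k_N(x)=\frac{\phi(x)}2\Big\{1+\frac1{z_N}\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)e^{j^2}\cos2jx\Big\}.$$
Then $k_1=\phi$, $\int k_N=1$ and $|k_N|\le\beta_N\phi$, where $\beta_N=e^{N(N-1)}$.

We have $E_\mu\{\phi(X)\cos2jX\}=\tilde\phi(\mu)e^{-j^2}\cos j\mu$. Hence $\tilde k_N=\tilde\phi\,(1+F_N/z_N)/2$, where $F_N\ge0$ is the Fejér kernel and $F_N(0)=N$. Consequently
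$$\tilde k_N\ge\tilde\phi/2,\qquad\tilde k_N(0)\gtrsim N.\tag{9}$$
The primitive $\bar k_N(x)=\int_{-\infty}^xk_N$ satisfies $|\bar k_N(x)-1\{x>0\}|\le\beta_Ne^{-x^2/2}/2$.

*Step 3: concentration.* Let $N$ and $N'$ be the largest integers with $\beta_N^4\le a\ell$ and $\beta_{N'}^4\le\ell$. Then $9N^2\ge\log(ea\ell)$ and $9N'^2\ge\log(e\ell)$. Define
$$u_1=-\kappa\chi\{\bar k_N(x_1)-\Phi(x_1/a)\}k_{N'}(x_2),\qquad u_2=-\kappa\chi\,\phi_a(x_1)\{\bar k_{N'}(x_2)-\Phi(x_2)\}.$$
Put $g^1=(u_1/\lambda_1,u_2/\lambda_2,0,\dots)$. If $N'=1$, then $u_2=0$ and we set $g_2^1=0$. If $N'>1$, then $\ell\ge e^8$, so $\lambda_2\ge\Lambda_2/2$.

Direct differentiation gives
$$-\partial_1u_1-\partial_2u_2=\kappa\chi\{k_N(x_1)k_{N'}(x_2)-\phi_a(x_1)\phi(x_2)\}.$$
The bounds of Step 2 give
$$u_1^2\le\kappa^2\chi\beta_{N'}^2\{\beta_N^2\phi(x_1)+a\phi_a(x_1)\}\phi(x_2),\qquad u_2^2\le\kappa^2\chi\beta_{N'}^2a^{-1}\phi_a(x_1)\phi(x_2).$$
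Now $\kappa/\lambda_1\le1/(4a\ell)$, $\beta_N^2\beta_{N'}^2\le a\ell$ and $\beta_{N'}^2\le\ell$. When $N'>1$, also $\kappa/(a\lambda_2)\le1/(16\ell)$. Therefore
$$\sum_j\lambda_j(g^1_j)^2\le\kappa\chi\{\tfrac14\phi(x_1)+\phi_a(x_1)\}\phi(x_2).$$
By (3), independence of the coordinates and (9),
$$\Delta_{g^1}(\mu)\ge\kappa\,\tilde k_N(\mu_1)\tilde k_{N'}(\mu_2)E_\mu\chi-3\kappa E_\mu\{\chi\phi_a(X_1)\phi(X_2)\}.$$
Combine this with (8). By concavity, $g=(g^0+g^1)/2$ satisfies
$$\Delta_g(\mu)+\varepsilon\ge\tfrac12\kappa\,\tilde k_N(\mu_1)\tilde k_{N'}(\mu_2)E_\mu\chi\ge0 .$$
At $\mu=0$ the middle term is $\gtrsim\kappa NN'\gtrsim\Lambda_1\mathcal R$.

#### Upper bound

Suppose $\Delta_g\ge-\varepsilon$. Then $E_\mu\sum_j\lambda_jg_j^2$ is bounded in $\mu$, which justifies the use of Fubini's theorem below. For a positive function $m$ on $\mathbb R^2$, write
$$\mathcal I(m)=\sum_{j\le2}\lambda_j\int(\partial_jm)^2/m.$$
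Let $\varpi$ be a finite measure on the plane $\mu_3=\mu_4=\dots=0$. Integrate the first form of (3) against $\varpi$ and complete the square in $g$. Each coordinate $j\ge3$ contributes at most $\lambda_j\varpi(\mathbb R^2)$. This gives the information inequality of Brown (1971) in the form
$$\int(\Delta_g+\varepsilon)\,d\varpi\le\mathcal I(\tilde\varpi)+\Lambda_3\,\varpi(\mathbb R^2).\tag{10}$$
If $\varpi(\{0\})=1$, the left side is at least $\Delta_g(0)+\varepsilon$. It remains to choose $\varpi$.

*Step 1: a continuous prior.* Let $R=\sqrt{\Lambda_2/\Lambda_3}$ and $\ell_0=1+\log R\in[\ell/2,\ell]$. Define
$$F(y)=\begin{cases}1,&y\le1,\\ 1-(\log y)/\ell_0,&1\le y\le R,\\ e^{1-y/R}/\ell_0,&y\ge R.\end{cases}$$
Direct integration gives $\int_0^\infty F'(y)^2y\,dy\lesssim1/\ell$. Since $F(y)\le\{1+\log(R/y)\}/\ell_0$ on $(0,R]$, also $\int_0^\infty F(y)^2y\,dy\lesssim R^2/\ell^2$. Finally, $|F'|\le F$, so $F(y)\ge\min(1,e^{1-y})\ge e^{-y^2/4}$.

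Put $w(\mu)=F\big(\sqrt{\mu_1^2/a^2+\mu_2^2}\big)^2$, $\gamma(x)=e^{-x^2/2}$ and $\gamma_a(x)=\gamma(x/a)$. Then $w\ge\gamma_a\otimes\gamma\ge\gamma\otimes\gamma$. Convolution does not increase $\mathcal I$, and $\max(\lambda_1/a^2,\lambda_2)\le\Lambda_2$. Hence
$$\mathcal I(\tilde w)+\Lambda_3\int w\lesssim\frac{a\Lambda_2}\ell+\frac{a\Lambda_3R^2}{\ell^2}\lesssim\frac{\Lambda_1}{a\ell}.\tag{11}$$

*Step 2: hiding an atom.* We replace part of $w$ by a lattice measure. Lattice priors for the scalar problem go back to Mallows (1978).

For $\omega\ge1$, let $\nu_\omega=\omega^{-1}\sum_{k\in\mathbb Z}\gamma(k/\omega)\delta_{k/\omega}$. As a function of $u$, the product $\gamma(u)\phi(x-u)$ is $\tilde\gamma(x)$ times the $N(x/2,1/2)$ density. Poisson summation therefore gives
$$\tilde\nu_\omega=\tilde\gamma\,(1+\Theta_\omega),\qquad\Theta_\omega(x)=2\sum_{k\ge1}e^{-\pi^2\omega^2k^2}\cos(\pi\omega kx).$$
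In particular, $|\Theta_\omega|+|\Theta_\omega'|\le e^{-\omega^2}/10$.

Take $\omega_1^2=\log(ea\ell)$ and $\omega_2^2=\log(e\ell)$. Identifying densities with measures, set
$$\varpi=\omega_1\omega_2\big\{(w-\gamma_a\otimes\gamma)+(\gamma_a-\gamma+\nu_{\omega_1})\otimes\nu_{\omega_2}\big\}.$$
This is a nonnegative measure with an atom of mass one at zero. Moreover, $\tilde\varpi=\omega_1\omega_2(\tilde w+e_1+e_2)$, where
$$e_1=(\tilde\gamma\Theta_{\omega_1})\otimes\{\tilde\gamma(1+\Theta_{\omega_2})\},\qquad e_2=\tilde\gamma_a\otimes(\tilde\gamma\Theta_{\omega_2}).$$
We have $|e_1|+|e_2|\le\tilde w/2$. Thus $\varpi(\mathbb R^2)\lesssim\omega_1\omega_2\int w$.

The function $\tilde\gamma_a$ is Gaussian, with mass $a\sqrt{2\pi}$ and variance $a^2+1$. It follows that
$$\begin{aligned}\frac{\mathcal I(\tilde\varpi)}{\omega_1\omega_2}&\lesssim\mathcal I(\tilde w)+\sum_{j\le2}\lambda_j\int\Big\{\frac{(\partial_je_1)^2}{\tilde\gamma\otimes\tilde\gamma}+\frac{(\partial_je_2)^2}{\tilde\gamma_a\otimes\tilde\gamma}\Big\}\\&\lesssim\mathcal I(\tilde w)+e^{-\omega_1^2}(\lambda_1+\lambda_2)+e^{-\omega_2^2}\Big(\frac{\lambda_1}a+a\lambda_2\Big).\end{aligned}$$
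Each term is $\lesssim\Lambda_1/(a\ell)$. By (10) and (11), $\Delta_g(0)+\varepsilon\lesssim\omega_1\omega_2\Lambda_1/(a\ell)=\Lambda_1\mathcal R$. This proves (7). ∎

### B.3 Proof of Theorem 3

Return to the original coordinates, $X\sim N(\mu,\Sigma)$, with $\Sigma$ diagonal. Write $\Lambda=\Lambda_1$ and $Y=|X|^2$. Then $\rho=\tau-\mathcal G$ is the infimum of the risk at zero over rules with maximum risk at most $\Lambda$.

The inequality $\log(1-x)\le-x$ gives $\mathcal E\le r/2$. For the lower bound on $\mathcal E$, take $s=1/(4\lambda_1)$ and use $\log(1-x)\ge-2x\log2$ on $[0,1/2]$.

It suffices to treat $r\ge343$. For smaller $r$, increasing $\varepsilon$ until $r=343$ then shows that $0\le\log(\tau/\rho)\lesssim1$.

*Upper bound on $\rho$.* Put $\tau'=\tau-2\lambda_1$ and $y_0=2\tau'+\varepsilon>0$. Let $g(X)=-z(Y)X$, where
$$z(y)=1\quad(y\le y_0),\qquad z(y)=\frac{\tau'+\sqrt{\tau'^2+\varepsilon y}}y\quad(y>y_0).$$
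For $\varepsilon=0$ this is the positive part of the rule of Bock (1975). The function $z$ is continuous. For $y>y_0$ it satisfies $z^2y-2\tau'z=\varepsilon$ and $0\le-yz'\le z$.

Stein's estimate of the excess risk is $z^2Y-2\tau z-4z'X^\top\Sigma X$. It is at most $\varepsilon$ on both ranges, so the rule is feasible.

Let $s$ attain $\mathcal E$. Then $sy_0\ge\mathcal E-2\ge1$, and so
$$\rho\le E_0\{Y1(Y>y_0)\}\le y_0E_0e^{s(Y-y_0)}\le2\Lambda e^{2-\mathcal E}\le2r\tau e^{2-\mathcal E}.$$

*Lower bound on $\rho$.* We use a change of measure, in the spirit of Brown and Low (1996), with a mixture as the alternative. Let $\eta=7r^{-1/3}\le1$.

For $0<s<1/(2\lambda_1)$, draw independent $\mu_j\sim N(0,2s\lambda_j^2/(1-2s\lambda_j))$. The mixture law of $X$ has likelihood ratio $e^{sY}\det(I-2s\Sigma)^{1/2}$ with respect to $N(0,\Sigma)$.

The median of $|\mu|$ increases continuously from $0$ to $\infty$ with $s$. Choose $s$ so that it equals $m=(1+\eta)\sqrt\Lambda$. The largest prior standard deviation $v$ is at most $2m$. Gaussian isoperimetry (Borell, 1975) gives $\Pr(|\mu|\le m+tv)\ge\Phi(t)$ for $t\geq0$. Hence the shell $m\le|\mu|\le(1+\eta)m$ has prior probability at least $\Phi(\eta/2)-1/2\ge\eta/6$.

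Let $\delta$ have maximum risk at most $\Lambda$, and fix $\mu$ in the shell. Markov's inequality gives
$$P_\mu(|\delta|>\eta\sqrt\Lambda/2)\ge1-(1+\eta/2)^{-2}\ge\eta/2 .$$
Also $E_\mu Y\le\tau+\Lambda+15\eta\Lambda$ and $\operatorname{Var}_\mu Y\le66\lambda_1\Lambda$. By Chebyshev's inequality,
$$P_\mu(Y>\tau+\Lambda+16\eta\Lambda)\le66/(\eta^2r)\le\eta/4.$$
Therefore the event $\{|\delta|>\eta\sqrt\Lambda/2,\ Y\le\tau+\Lambda+16\eta\Lambda\}$ has mixture probability at least $\eta^2/24$. On this event the likelihood ratio is at most $e^{\mathcal E+8\eta r}$. Hence
$$E_0|\delta|^2\ge\frac{\eta^4\tau}{96}\exp(-\mathcal E-56r^{2/3}).$$
Taking logarithms in the two bounds proves the theorem. ∎

### B.4 Proof of Theorem 4

The risk bounds are (6). If $\lambda_1<\Lambda_1/8$, then (5) gives $\mathcal C\ge\Lambda_1/8$. Otherwise, by (4),
$$\frac1{\mathcal C}\lesssim\int_0^\infty\frac{dt}{\sqrt{t\Lambda_1(1+t\Lambda_2)(1+t\Lambda_3)}}\lesssim\frac\ell{\sqrt{\Lambda_1\Lambda_2}}.$$
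In both cases $\mathcal C\gtrsim\Lambda_1/(a\ell)$.

For the converse, the hypothesis says that $\Delta_g(\mu)+\varepsilon$ is the $\mu$-expectation of a nonnegative function. Since $\tilde w\ge\tilde\gamma\otimes\tilde\gamma\ge\phi\otimes\phi$, inequalities (10) and (11) give
$$\Delta_g(0)+\varepsilon\le\int(\Delta_g+\varepsilon)\,w\lesssim\Lambda_1/(a\ell).$$
The explicit rule satisfies this hypothesis by Lemma 2. Thus also $\mathcal C\lesssim\Lambda_1/(a\ell)$. ∎

## Appendix C: Estimator properties

### C.1 Two lemmas

Write $\xi=(\xi_1,\dots,\xi_J)$ and $d_\sigma=P\xi$. For bounded $s$, take $dP_{n,s}=(1+s/\sqrt n)\,dP$.

**Lemma 3.** Fix $J$ and $\sigma$, and let Assumption 3 hold. Under $P_{n,s}$, the law of
$$\sqrt n\,\big(\hat\theta^{\,0}-\theta(P),\ \hat d_\sigma-d_\sigma\big)-\big(P(\varphi s),P(\xi s)\big)$$
is within $o(1)$ of $N(0,\operatorname{Var}_P(\varphi,\xi))$ in bounded Lipschitz distance. The cross-fitted sample covariance is consistent. Both statements are uniform over $P\in\mathcal P$ and $\|s\|_\infty\le J$.

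*Proof.* Condition on the training sample. By telescoping, each arm contributes to $E\{\hat U(t)-f(t,W)\mid W,\Gamma=1\}$, up to sign, the amount
$$\sum_{m\le t}\frac{\hat S(t)}{\hat S(m)}S(m-1)\{\hat h(m)-h(m)\}\Big\{\frac{\pi_AG(m)}{\hat\pi_A\hat G(m)}-1\Big\}.$$
This is a sum of products of two nuisance errors. The remaining bias of $\hat\theta^{\,0}$ is a product of errors in $\pi_\Gamma$ and $f$. The remaining bias of each statistic in (2) is a product of the errors in its two conditional expectations. All biases are therefore $o_P(n^{-1/2})$ uniformly.

The empirical process remainders are $o_P(n^{-1/2})$ by conditional Chebyshev. For transport, the empirical denominator is handled by the usual ratio expansion. Thus both estimators are uniformly asymptotically linear under $P$. Consistency of the covariance follows from boundedness and $L_2$ consistency of the estimated influence functions.

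The likelihood ratio of $P_{n,s}^n$ to $P^n$ has second moment at most $e^{J^2}$. Negligible terms therefore remain uniformly negligible under $P_{n,s}$. The central limit theorem for uniformly bounded summands finishes the proof. ∎

**Lemma 4.** Let $P\in\mathcal M_\sigma$. Then $\mathcal T_\sigma$ is the set of mean-zero functions orthogonal to all $\xi_j$, and its bounded elements are dense in it. Orthogonality to the first family in (2) means that $\dot f=E\{(U-f)s\mid W,\Gamma=1\}$ depends only on $V$.

*Proof.* Along a path $P_t$ in $\mathcal M_\sigma$, the product remainders in the preceding proof give $P_t\xi_j=O(t^2)$. So its score is orthogonal to $\xi_j$.

Conversely, let $s$ be orthogonal to all $\xi_j$. Decompose it according to the likelihood factors for $(\Gamma,V)$, the remaining covariates, treatment, censoring hazards and event hazards. The middle three factors are unrestricted.

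Write the first component as $s_0(V)+\{\Gamma-E(\Gamma\mid Z)\}s_1(V)$. The functions $b$ have dense span, so orthogonality to the second family forces $s_1$ to depend only on $Z$. Likewise, orthogonality to the first family is equivalent to the stated condition on $\dot f$, which is the derivative of $f$ along $s$.

By Assumption 2, event-hazard scores correspond to perturbations of $(S(\cdot\mid0,W),f)$ through a pointwise linear bijection that is bounded in both directions. Truncate these perturbations, $s_0$, $s_1$ and the unrestricted components, recentring where needed. This produces bounded scores of paths in $\mathcal M_\sigma$ that converge to $s$. ∎

### C.2 Proof of Theorem 5

*Step 1: bounded Lipschitz rules suffice.* Suppose $\Delta_g\ge-\varepsilon$. Then $\sup_\mu E_\mu|g|^2<\infty$. So the integrals of $|g|^2$ over unit balls in the range of $\Sigma$ are uniformly bounded, and $\Delta_g$ is continuous.

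Convolve $g$ with a smooth probability density of small support. The result is bounded and Lipschitz. By concavity and translation invariance, its improvement is at least the corresponding average of $\Delta_g$. It is therefore feasible, and it loses arbitrarily little at zero.

*Step 2: the finite list.* Let $\mathbb K$ be a compact set of covariance matrices containing $\operatorname{Var}_P(\varphi,\xi)$ for all $P\in\mathcal P$ and all structures. For $\Psi\in\mathbb K$, let $(N_1,N_2)\sim N(0,\Psi)$. Let $N_0\sim N(0,I/J)$ be independent of them. Put
$$B=\Psi_{12}(\Psi_{22}+I/J)^{-1},\qquad\Sigma_J(\Psi)=B\Psi_{21}.$$
The vector $B(N_2+N_0)$ has covariance $\Sigma_J$ and is independent of $N_1-B(N_2+N_0)$. The ranges of $B$ and $\Sigma_J$ agree.

Choose a bounded Lipschitz feasible $g$ with $\Delta_g(0)\ge\mathcal G(\Sigma_J,\varepsilon)-1/J$. Set $\zeta_\Psi(y)=Eg\{B(y+N_0)\}$. Jensen's inequality gives, for all $m\in\mathbb R^J$,
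$$E|N_1+\zeta_\Psi(N_2+m)|^2\le\operatorname{tr}\Psi_{11}-\Delta_g(Bm).\tag{12}$$

With $\zeta_\Psi$ held fixed, the left side is continuous in the covariance, uniformly in $m$. Choose $\eta_\Psi>0$ so that this quantity, $\operatorname{tr}\Psi_{11}$ and the eigenvalues of $\Sigma_J$ change by at most $1/J$ within distance $2\eta_\Psi$ of $\Psi$.

Cover $\mathbb K$ by finitely many balls with centres $\Psi$ and radii $\eta_\Psi$. The corresponding functions $\zeta_\Psi$ form the list. Step 3 of the algorithm projects the pilot covariance onto $\mathbb K$ and uses the first ball that contains it.

*Step 3: fixed $J$.* Consider the event that the true covariance lies within $2\eta_\Psi$ of the chosen centre, and that $|\hat d_\sigma-d_\sigma|\le n_1^{-1/4}$ on the pilot sample for every $\sigma$. Its probability tends to one, uniformly over $P\in\mathcal P$ and $\|s\|_\infty\le J$.

Condition on a pilot sample in this event. Apply Lemma 3 to the main sample, and apply (12) with $m=\sqrt{n_2}\,d_{\hat\sigma}+P(\xi s)$. The loss truncated at $J$ is bounded and Lipschitz, uniformly in $m$, and $n_2/n\to1$. So its expectation is, uniformly, at most
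$$\operatorname{tr}\Omega+\varepsilon+2/J+o(1).\tag{13}$$
If $P\in\mathcal M_{\hat\sigma}$ and $s\in\mathcal T_{\hat\sigma}$, then $m=0$ by Lemma 4. The bound improves to
$$\operatorname{tr}\Omega-\mathcal G\{(\Sigma_J-I/J)_+,\varepsilon\}+3/J+o(1).\tag{14}$$
Here $\Sigma_J$ is evaluated at the true covariance, the positive part acts on eigenvalues, and we have used the monotonicity in Lemma 1.

*Step 4: growing $J$.* Choose $J_n\to\infty$ so slowly that the uniform $o(1)$ terms, and $J_n$ times the probability of the exceptional event, tend to zero. Then (13) proves the uniform risk bound. It also proves safety for bounded $s$.

Fix $P$. Each false structure has some $P\xi_j\ne0$, so it is eventually rejected outside the exceptional event. Each true structure is kept. Thus $\hat\sigma=\sigma(P)$ with probability tending to one. For this structure and any $v\in\mathbb R^q$,
$$v^\top\Sigma_Jv=\max_{u\in\mathbb R^J}\big\{2\operatorname{Cov}(v^\top\varphi,u^\top\xi)-\operatorname{Var}(u^\top\xi)-|u|^2/J\big\}.$$
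By Lemma 4, this increases to $v^\top\Sigma(P)v$.

The eigenvalues of $(\Sigma_J-I/J)_+$ are therefore at least $1-o(1)$ times those of $\Sigma(P)$. Lemma 1 and (14) give
$$R_P(s)\le\operatorname{tr}\Omega-\mathcal G(\Sigma(P),\varepsilon)\quad\text{for bounded }s\in\mathcal T_{\sigma(P)}.$$

The limiting total variation distance between $P_{n,s}^n$ and $P_{n,s'}^n$ is $\lesssim\|s-s'\|_2$. Each truncated local risk is thus continuous in $s$, and $R_P$ is lower semicontinuous. Both risk bounds extend from bounded scores by density. Theorem 1 shows that the gain is exactly $\mathcal G(\Sigma(P),\varepsilon)$.

For the explicit version, start Step 1 from the rule of Theorem 4, or from $g=0$ when $\Lambda_3=0$ or $\Sigma_J=0$. The function $\mathcal C$ is also monotone and homogeneous in $(\lambda,\varepsilon)$. The same argument therefore applies with $\mathcal C-\varepsilon$ in place of $\mathcal G$. ∎
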